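\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Convergence of Biased Assimilation on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The biased assimilation model of Dandekar, Goel and Lee is a standard explanation of opinion polarization. Its analysis has been limited to special networks, special initial opinions, or neighborhoods of equilibria. On a general network, even the convergence of opinions has remained open. In this paper we find an objective function for which the model is a nonlinear gradient method. We prove that for every common bias $b>0$, on every connected undirected weighted network, every trajectory of interior opinions converges. The theorem also covers individual biases that are all at most $1$ or all at least $1$. We then describe the limits. For $b>1$, every agent becomes extreme unless the initial opinions lie on finitely many Lipschitz hypersurfaces. For $b<1$, lasting disagreement is possible if and only if the second eigenvalue of the random walk exceeds $1-b$. On directed networks, convergence can fail for every $b$.
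\end{abstract}

\section{Introduction}
In DeGroot's model \cite{degroot}, agents repeatedly average the opinions of their neighbors, so opinions never become more extreme. To explain polarization, Dandekar, Goel and Lee \cite{dgl} let each agent give more weight to the evidence that supports its present view. Agent $i$ holds an opinion $x_i\in(0,1)$, and all agents simultaneously apply
\begin{equation}\label{model}
x_i'=\frac{\rho_i x_i+x_i^{b_i}s_i}{\rho_i+x_i^{b_i}s_i+(1-x_i)^{b_i}(1-s_i)} .
\end{equation}
Here $s_i$ is the weighted mean opinion of its neighbors in an undirected network, $\rho_i\ge0$ is its relative self-weight, and $b_i>0$ is its bias.

The polarization theorem of \cite{dgl} concerns a network of two islands, a common bias $b$, and initial opinions equal to $x_0$ on one island and $1-x_0$ on the other. This symmetry leaves a single variable. The outcome changes from consensus to lasting disagreement at $b=2/(h+1)$, where $h$ measures homophily, and then to polarization at $b=1$.

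Later work has enlarged the picture. Chen et al. \cite{chen} proved convergence when all opinions start on one side of $1/2$, and studied interior equilibria of particular graphs. Xia et al. \cite{xia} studied the local stability of consensus and polarized equilibria under weak, intermediate and strong bias. Wang et al. \cite{wang} studied stability and domains of attraction in a signed extension. To our knowledge, no earlier result gives convergence from arbitrary initial opinions on an arbitrary undirected network. The closest tool applies to $b_i=1$ and $\rho_i=0$. Then \eqref{model} is a relaxation labeling scheme, and the Baum--Eagon inequality gives a monotone quantity \cite{baum,pelillo}.

Our starting point is the analysis of dynamic routing between capsules by Ye, Li and Shen \cite{ye}. Routing adds agreement scores to logits and applies a softmax. They recognize its nonlinearity as the derivative of a potential, which makes routing a nonlinear gradient method. Convexity inequalities then give descent without a small step, and they attribute polarization to the concavity of the objective. For $\rho_i=0$, the rule \eqref{model} has a similar form:
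\begin{equation}\label{logit}
\logit x_i'=b_i\logit x_i+\logit s_i ,
\end{equation}
where $\logit x=\ln(x/(1-x))$.

In this study we carry their idea over to \eqref{model}. The potential of an agent turns out to be convex for $b_i\le1$ and concave for $b_i\ge1$. The resulting objective has the general shape familiar from Hopfield networks \cite{hopfield}, but synchronous updates need not decrease such an objective \cite{marcus}. Moreover, the effective step size in \eqref{model} can approach both zero and infinity. Our main work is to prove two descent inequalities, one for each type of potential, that hold throughout the open cube.

Section 2 studies one agent and gives a convergence criterion. Section 3 proves convergence on networks and describes the limits. Section 4 tests the statements on exactly solvable examples, and Section 5 concludes.

\section{Nonlinear Gradient Steps and the Convergence}
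The letters $c$ and $C$ denote positive constants that do not depend on time and may change between lines.

\subsection{Fundamental Properties of the Potential}
\textbf{Definition 2.1} For $b>0$ and $0<x<1$, let
\begin{align*}
\varphi_b(x)&=\frac{x^{1-b}}{x^{1-b}+(1-x)^{1-b}},\qquad
\Phi_b(x)=\int_0^x\varphi_b(y)\,dy,\\
\kappa_b(x)&=x^b(1-x)+x(1-x)^b .
\end{align*}

The function $\varphi_b$ extends continuously to $[0,1]$. It satisfies $\logit\varphi_b(x)=(1-b)\logit x$ and $\varphi_b(1-x)=1-\varphi_b(x)$, so $\Phi_b(1)=1/2$. It is strictly increasing for $b<1$, equal to $1/2$ for $b=1$, and strictly decreasing for $b>1$.

We use the structure $\mathbb R_{\rm an}^{\mathbb R}$ generated by the restricted analytic functions and the real powers. It is o-minimal and polynomially bounded \cite{miller}. ``Definable'' refers to this structure.

\textbf{Lemma 2.1} $\Phi_b$ is $C^1$ and definable on $[0,1]$.

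\textbf{Proof} The case $b=1$ is clear, so let $a=|1-b|>0$. Near $0$ we have $\varphi_b(x)=\sum_{k,l\ge0}c_{kl}x^k(x^a)^l$ for a convergent power series in two variables. Hence
\[
\Phi_b(x)=x\sum_{k,l\ge0}\frac{c_{kl}}{k+al+1}\,x^k(x^a)^l ,
\]
which is definable near $0$. Symmetry handles the endpoint $1$, and $\Phi_b$ is analytic on $(0,1)$. \hfill$\square$

\subsection{The Nonlinear Gradient Step of One Agent}
In this subsection we drop the index $i$, and $x,s\in(0,1)$ are arbitrary. Let $N$ be the denominator in \eqref{model}, and put
\begin{gather*}
\Delta=x'-x,\qquad g=s-\varphi_b(x),\\
I=\int_x^{x'}\bigl(s-\varphi_b(y)\bigr)\,dy .
\end{gather*}
The reflection $(x,s)\mapsto(1-x,1-s)$ sends $x'$ to $1-x'$ and preserves $I$.

\textbf{Lemma 2.2} We have $\Delta=\kappa_b(x)\,g/N$. Moreover,
\begin{align}
|\Delta|&\ge c\,\bigl(x(1-x)\bigr)^{\min(b,1)}|g|,\label{lower}\\
\frac{N}{\kappa_b(x)}&=\frac{\rho}{\kappa_b(x)}+\frac{(1-s)\varphi_b(x)}{x}+\frac{s(1-\varphi_b(x))}{1-x}.\label{step}
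\end{align}

\textbf{Proof} Subtracting $x$ in \eqref{model} gives $N\Delta=\kappa_b(x)s-x(1-x)^b$. The first claim and \eqref{step} now follow from $\kappa_b\varphi_b=x(1-x)^b$ and $\kappa_b(1-\varphi_b)=x^b(1-x)$. For \eqref{lower}, assume $x\le1/2$ by symmetry, and use $N\le1+\rho$ and $\kappa_b\ge\max(x^b/2,\,2^{-b}x)$. \hfill$\square$

When the potential is concave, the gain $I$ is at least its linear prediction $g\Delta$, however long the step is. Let $\chi_1(x)=x$, and for $b>1$ let
\[
\chi_b(x)=\int_0^x\min(1,|\varphi_b'(y)|)\,dy .
\]

\textbf{Lemma 2.3} Let $b\ge1$. Then:
\begin{enumerate}
\item $I\ge g\Delta\ge2\rho\Delta^2$.
\item If $b=1$, then $g\Delta\ge\Delta^2/2$. If $b>1$, then $I-g\Delta\ge\frac12(\chi_b(x')-\chi_b(x))^2$.
\item $|\chi_b(y)-\chi_b(z)|\ge c|y-z|^{b+1}$ on $[0,1]$.
\end{enumerate}

\textbf{Proof} Since $\varphi_b$ is nonincreasing,
\[
I-g\Delta=\int_x^{x'}|\varphi_b'(y)|\,(x'-y)\,dy\ge0 .
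\]
Also $g\Delta=N\Delta^2/\kappa_b$, with $N\ge\rho$ and $\kappa_b\le1/2$. This proves 1).

For $b=1$, \eqref{step} gives $N/\kappa_b\ge1/2$. For $b>1$, the function $\chi_b$ is $1$-Lipschitz, so the integral above is at least $\int_x^{x'}\chi_b'(y)(\chi_b(x')-\chi_b(y))\,dy$. This proves 2).

Part 3) is clear for $b=1$. For $b>1$ we have $|\varphi_b'(y)|\ge\frac{b-1}{4}(y(1-y))^{b-2}$. Hence $\chi_b'(y)\ge c(y(1-y))^b$, and we integrate. \hfill$\square$

When the potential is convex, the gain is smaller than its linear prediction. The next lemma shows that it still exceeds $\Delta^2/2$, which is the amount that simultaneous updating can cost.

\textbf{Lemma 2.4} If $0<b\le1$, then
\begin{equation}\label{weak}
I-\tfrac12\Delta^2\ \ge\ \tfrac b8\,\Delta^2(1-|\Delta|)^2 .
\end{equation}

\textbf{Proof} By reflection assume $x'>x$. Write
\[
m=2x-1=\tanh p,\qquad m'=2x'-1=\tanh p',
\]
and put $a=1-b$, $\delta=p'-p$, $\ell=m'-m=2\Delta$ and $\eta=2-\ell$. In these coordinates $\varphi_b$ becomes the odd function $\psi(y)=\tanh(a\artanh y)$.

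The point $x'$ lies between $x$ and the update with $\rho=0$. So \eqref{logit} gives $2s-1\ge S$, where $S=\tanh(p'-bp)$. Therefore $4(I-\Delta^2/2)\ge J$, where
\[
J=\int_m^{m'}(S-\psi(y))\,dy-\tfrac12\ell^2 .
\]
It suffices to prove $J\ge b\ell^2\eta^2/32$. Since $\eta\le2$, the bound $J\ge b\ell^2/8$ is enough.

\emph{Case 1: $m\ge0$.} Let $y=\tanh(p+r)$ with $0\le r\le\delta$. The function $\tanh$ is concave on $[0,\infty)$, so
\begin{align*}
S-\psi(y)&=\tanh(ap+\delta)-\tanh(ap+ar)\\
&\ge\tanh(p+\delta)-\tanh(p+ar)\\
&\ge(m'-y)+br(1-y^2).
\end{align*}
We also have $r\ge(y-m)/(1-m^2)$ and
\[
\frac{1-y^2}{1-m^2}\ge\frac{1-y}{1-m}\ge\frac{m'-y}{\ell}.
\]
Thus $J\ge\frac b\ell\int_m^{m'}(y-m)(m'-y)\,dy=b\ell^2/6$.

\emph{Case 2: $m'\le0$.} Here $S=\tanh(ap'+b\delta)$, and $|ap'+r|\le|p'-r|$ for $r\ge0$. Hence
\[
S-\psi(m')\ge\int_0^{b\delta}\sech^2(p'-r)\,dr\ge b\ell ,
\]
because the integrand decreases and its integral over $[0,\delta]$ is $\ell$. Since $\psi'\ge a$, we have $\psi(m')-\psi(y)\ge a(m'-y)$. Thus $J\ge b\ell^2+a\ell^2/2-\ell^2/2=b\ell^2/2$.

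In the remaining cases $m<0<m'$. Put $\mu=-m$, so that $\ell=\mu+m'$ and $S=\tanh(p'+b|p|)$.

\emph{Case 3: $m'\le\mu$.} Since $\psi$ is odd,
\[
J=\ell S+\int_{m'}^{\mu}\psi(y)\,dy-\tfrac12\ell^2 .
\]
For fixed $m$ and $m'$, this is a concave function of $b\in[0,1]$. It vanishes at $b=0$. At $b=1$ it equals
\[
\frac{\ell^2(1-\mu m')}{2(1+\mu m')}\ge\frac{\ell^2}{4}\Bigl(1-\frac{\ell^2}{4}\Bigr)\ge\frac{\ell^2\eta^2}{16}.
\]
So $J\ge b\ell^2\eta^2/16$.

\emph{Case 4: $m'>\mu$.} Now
\[
J=\ell(S-m')+\int_\mu^{m'}(y-\psi(y))\,dy .
\]
Concavity of $S$ in $b$ gives
\[
S-m'\ge b\,\frac{\mu(1-m'^2)}{1+\mu m'}\ge b\mu(1-m').
\]
For $y\ge0$, concavity of $\tanh$ gives $y-\psi(y)\ge by(1-y^2)$. Put $\xi=m'-\mu$. The integral is then at least $b\xi\ell(2-\mu^2-m'^2)/4\ge b\xi\ell\eta/4$. Since $2\mu=\ell-\xi$ and $2(1-m')=\eta-\xi$,
\[
J\ge\tfrac14b\ell\,\bigl[(\ell-\xi)(\eta-\xi)+\xi\eta\bigr].
\]
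Both terms in the bracket are nonnegative. If $\xi\le\ell\eta/4$, the first is at least $\ell\eta/4\ge\ell\eta^2/8$. Otherwise the second is at least $\ell\eta^2/4$. \hfill$\square$

\subsection{A Convergence Criterion}
Descent alone does not make the iterates converge. For that we use the {\L}ojasiewicz inequality, in the form proved by Kurdyka for polynomially bounded structures.

\textbf{Lemma 2.5} (\cite{kurdyka}) Let $f:\mathbb R^n\to\mathbb R$ be $C^1$ and definable, let $\Omega$ be bounded, and let $f_*\in\mathbb R$. There are $q\in(1,2)$ and $C,\varepsilon>0$ such that $(f-f_*)^q\le C\|\nabla f\|^2$ at all points of $\Omega$ where $0<f-f_*<\varepsilon$.

The following consequence is a variant of a standard argument \cite{absil}.

\textbf{Theorem 2.1} Let $f$ be as in Lemma 2.5, and let $\theta(t)$ and $y(t)$ be sequences in $\mathbb R^n$ with $\theta(t)$ bounded. Suppose that for large $t$,
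\begin{multline*}
f(\theta(t))-f(\theta(t+1))\\
\ge c\|\nabla f(\theta(t))\|^2+c\|y(t+1)-y(t)\|^2 .
\end{multline*}
Then $y(t)$ converges, with error $O(t^{-\alpha})$ for some $\alpha>0$.

\textbf{Proof} The values $f(\theta(t))$ eventually decrease to a limit $f_*$. Put $\varepsilon_t=f(\theta(t))-f_*$. If $\varepsilon_t$ is eventually zero, then $y(t)$ is eventually constant. Otherwise Lemma 2.5 gives $\varepsilon_t-\varepsilon_{t+1}\ge c\varepsilon_t^q$ for large $t$, and so $\varepsilon_{t+1}^{1-q}-\varepsilon_t^{1-q}\ge c(q-1)$. Hence $\varepsilon_t=O(t^{-1-2\alpha})$, where $1+2\alpha=1/(q-1)>1$. By Cauchy--Schwarz,
\[
\sum_{T\le t<2T}\|y(t+1)-y(t)\|\le C\sqrt{T\varepsilon_T}=O(T^{-\alpha}).
\]
Summing over $T,2T,4T,\ldots$ proves the claim. \hfill$\square$

\section{The Convergence Analysis of Biased Assimilation}
We first construct the objective, then prove convergence, and finally describe the limits.

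\subsection{The Biased Assimilation Model}
Fix a connected graph on $n\ge2$ agents with a symmetric nonnegative weight matrix $W=(w_{ij})$ whose diagonal is zero. Put
\[
d_i=\sum_jw_{ij},\quad D=\diag(d_i),\quad P=D^{-1}W,
\]
and let $L=D-W$ be the Laplacian. In \eqref{model}, $s_i=(Px)_i$, and $\rho_i$ is the self-weight of agent $i$ divided by $d_i$.

A \emph{trajectory} is a sequence $x(t+1)=x(t)'$ with $x(0)\in(0,1)^n$. It stays in the open cube. The formula
\begin{equation}\label{odds}
\frac{x_i'}{1-x_i'}=\frac{\rho_ix_i+x_i^{b_i}s_i}{\rho_i(1-x_i)+(1-x_i)^{b_i}(1-s_i)}
\end{equation}
shows that the update preserves the coordinatewise order. It also preserves the relation $x\ll y$, meaning $x_i<y_i$ for all $i$. It commutes with the reflection $x\mapsto\mathbf 1-x$.

\subsection{The Model in Nonlinear Gradient Form}
We write $\varphi_i,\Phi_i,\kappa_i,\chi_i$ for the functions with $b=b_i$.

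\textbf{Definition 3.1} The objective function on $[0,1]^n$ is
\begin{equation}\label{energy}
E(x)=\sum_id_i\Phi_i(x_i)-\tfrac12x^TWx .
\end{equation}

We have $\partial_iE=-d_ig_i$. By Lemma 2.2, the model is exactly
\[
x_i'=x_i-\frac{\kappa_i(x_i)}{d_iN_i}\,\partial_iE(x).
\]
Expanding the quadratic term in \eqref{energy} gives
\begin{equation}\label{diff}
E(x)-E(x')=\sum_id_iI_i+\sum_{i<j}w_{ij}\Delta_i\Delta_j .
\end{equation}
The last sum is negative when neighbors move in opposite directions. We control it under either of two conditions:
\begin{itemize}
\item[(A)] every agent has $b_i\le1$ or $\rho_i\ge1/2$;
\item[(B)] every agent has $b_i\ge1$.
\end{itemize}
A common bias satisfies one of them for any self-weights.

\textbf{Lemma 3.1} Under (A), $E(x')\le E(x)$ on $(0,1)^n$. On each trajectory, at all large times,
\begin{equation}\label{descA}
E(x)-E(x')\ge c\|\Delta\|^2+c\sum_{i:\,b_i\ge1}g_i\Delta_i .
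\end{equation}

\textbf{Proof} Following the splitting idea of \cite[Lemma 2.4]{ye}, we separate the convex function $\frac12x^T(D+W)x$. With $R_i=I_i-\Delta_i^2/2$, equation \eqref{diff} becomes
\begin{equation}\label{split}
E(x)-E(x')=\sum_id_iR_i+\tfrac12\sum_{i<j}w_{ij}(\Delta_i+\Delta_j)^2 .
\end{equation}
If $b_i\le1$, then $R_i$ satisfies \eqref{weak}. If $b_i>1$, then $R_i\ge\Delta_i^2/2$ by Lemma 2.3. So $E$ strictly decreases unless $x'=x$.

We claim that $\Delta(t)\to0$. Otherwise a subsequence of $(x(t),x(t+1))$ tends to a pair $(z,z')$ with $\zeta=z'-z\ne0$. Since $E$ is bounded, \eqref{split} tends to zero. Hence $\zeta_i\in\{0,\pm1\}$, with $\zeta_i=0$ if $b_i>1$, and $\zeta_i=-\zeta_j$ on every edge. By connectivity, every $|\zeta_i|$ equals $1$. So all $b_i\le1$, and $z\in\{0,1\}^n$ takes different values at the ends of every edge.

In this situation $E$ is convex in each variable separately, so it attains its maximum on $\{0,1\}^n$. On that set $E(x)=\frac12x^TLx$, which is half the weight of the cut defined by $x$. Thus $z$ is a global maximizer. The nonincreasing sequence $E(x(t))$ tends to $E(z)$, so it is constant. Then $\Delta(t)=0$ for all $t$, a contradiction.

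At large times we therefore have $|\Delta_i|\le1/2$ and $R_i\ge c\Delta_i^2$ for all $i$. For $b_i\ge1$ this also gives $g_i\Delta_i\le I_i\le CR_i$. Now \eqref{descA} follows from \eqref{split}. \hfill$\square$

For large biases $R_i$ can be negative. We then divide the cost of an edge between its ends in a way that depends on the current opinions.

\textbf{Lemma 3.2} Under (B), for all $x\in(0,1)^n$,
\begin{multline}\label{descB}
E(x)-E(x')\\
\ge c\sum_i\Bigl[g_i\Delta_i+\bigl(\chi_i(x_i')-\chi_i(x_i)\bigr)^2\Bigr].
\end{multline}

\textbf{Proof} Put $p_i=\varphi_i(x_i)$, $q_i=1-p_i$, and
\[
\omega_{ij}=\frac{(1-x_j)p_i}{x_i}+\frac{x_jq_i}{1-x_i}.
\]
By Lemma 2.2, $g_i\Delta_i\ge\Delta_i^2\sum_jP_{ij}\omega_{ij}$. Setting $\tau=(1-x_i)(1-x_j)/(x_ix_j)$, we find
\[
\omega_{ij}\omega_{ji}=p_iq_j+q_ip_j+\tau p_ip_j+\tau^{-1}q_iq_j .
\]
This product is at least $1/2$. Indeed, (B) gives $p_i\ge1/2$ when $x_i\le1/2$, and $p_i\le1/2$ when $x_i\ge1/2$. If $x_i,x_j\le1/2$, then $\tau\ge1$, and the product is at least $1-q_iq_j\ge3/4$. The case $x_i,x_j\ge1/2$ is symmetric. If the two opinions lie on opposite sides of $1/2$, then
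\[
p_iq_j+q_ip_j=\tfrac12-2(p_i-\tfrac12)(p_j-\tfrac12)\ge\tfrac12 .
\]
Consequently,
\begin{align*}
\sum_id_ig_i\Delta_i&\ge\sum_{i<j}w_{ij}(\omega_{ij}\Delta_i^2+\omega_{ji}\Delta_j^2)\\
&\ge\sqrt2\sum_{i<j}w_{ij}|\Delta_i\Delta_j| .
\end{align*}
By \eqref{diff}, the decrease of $E$ is at least
\[
\Bigl(1-\frac1{\sqrt2}\Bigr)\sum_id_ig_i\Delta_i+\sum_id_i(I_i-g_i\Delta_i).
\]
Lemma 2.3 completes the proof. \hfill$\square$

\subsection{The Convergence of Biased Assimilation}
\textbf{Theorem 3.1} Assume (A) or (B). Every trajectory has a limit $x^*\in[0,1]^n$, and $\|x(t)-x^*\|=O(t^{-\alpha})$ for some $\alpha>0$. In particular, this holds for every common bias $b>0$ and all self-weights.

\textbf{Proof} The step size can vanish at the boundary, so we change variables. Choose an even $k\ge2$ such that $\beta=1-1/k$ is at least every bias that is smaller than $1$. Let
\[
H(\theta)=\frac{\theta^k}{\theta^k+(1-\theta)^k}.
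\]
This function maps $\mathbb R$ into $[0,1]$ and is a bijection of $[0,1]$. On that interval, $0\le H'\le C(H(1-H))^\beta$. By Lemma 2.1,
\[
f(\theta)=E(H(\theta_1),\ldots,H(\theta_n))
\]
is $C^1$ and definable on $\mathbb R^n$. Choose $\theta_i(t)\in(0,1)$ with $H(\theta_i(t))=x_i(t)$. Then
\[
|\partial_if|^2\le C\bigl(x_i(1-x_i)\bigr)^{2\beta}g_i^2 .
\]
If $b_i<1$, this is at most $C\Delta_i^2$ by \eqref{lower}, since $\beta\ge b_i$. If $b_i\ge1$, it is at most $Cg_i\Delta_i$, since $2\beta\ge1$.

Under (A), inequality \eqref{descA} lets us apply Theorem 2.1 with $y=x$. Under (B), inequality \eqref{descB} lets us apply it with $y_i=\chi_i(x_i)$. Part 3) of Lemma 2.3 then transfers convergence and a polynomial rate to $x$. \hfill$\square$

Passing to the limit in \eqref{lower}, we obtain
\begin{equation}\label{equil}
0<x_i^*<1\quad\Longrightarrow\quad(Px^*)_i=\varphi_i(x_i^*).
\end{equation}

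\subsection{The Limits under Strong Bias}
Call a set \emph{unordered} if it contains no pair $x\ll y$, and \emph{thin} if it lies in a finite union of unordered sets. If two points of an unordered set differ by $r\mathbf 1+v$ with $v\perp\mathbf 1$, then $|r|\le\|v\|_\infty$. So a thin set lies in finitely many Lipschitz hypersurfaces and has measure zero. This use of unordered sets is standard for monotone systems \cite{hirsch}.

With $u_i=\logit x_i$, formula \eqref{odds} reads
\begin{equation}\label{incr}
u_i'-u_i=\ln\frac{\rho_i+x_i^{b_i-1}s_i}{\rho_i+(1-x_i)^{b_i-1}(1-s_i)} .
\end{equation}
Under (B), the right side is nondecreasing in every coordinate of $x$. Hence, for trajectories with $x(0)\ll y(0)$, each gap
\[
\gamma_i(t)=\logit y_i(t)-\logit x_i(t)
\]
is positive and nondecreasing in $t$.

\textbf{Theorem 3.2} Assume (B). For $x(0)$ outside a thin set, $0<x_i^*<1$ is possible only if $b_i=1$, all neighbors of $i$ have limits in $\{0,1\}$, and $(Px^*)_i=1/2$. In particular, if all $b_i>1$, then $x^*\in\{0,1\}^n$ for almost every $x(0)$.

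\textbf{Proof} Let $b_i>1$, and suppose that $x(0)\ll y(0)$ both give agent $i$ an interior limit. The gaps do not shrink, so $x_i^*<y_i^*$. By \eqref{equil},
\[
(Px^*)_i=\varphi_i(x_i^*)>\varphi_i(y_i^*)=(Py^*)_i ,
\]
which contradicts $x^*\le y^*$.

Next let $b_i=1$, and suppose that both trajectories give interior limits to $i$ and to a fixed neighbor $j$. Then $x_j^*<y_j^*$, so $(Px^*)_i<(Py^*)_i$. But both numbers equal $1/2$ by \eqref{equil}.

Each of these finitely many events therefore defines an unordered set. Outside their union, \eqref{equil} gives the claim. \hfill$\square$

For $z\in\{0,1\}^n$, call agent $i$ \emph{supported} if some neighbor $j$ has $z_j=z_i$. Call $z$ supported if every agent is. The \emph{basin} of $z$ is the set of $x(0)$ with $x^*=z$.

\textbf{Theorem 3.3} Let all $b_i>1$. Assume either that all $\rho_i>0$, or that all $\rho_i=0$ and the bias is common. Then the basin of $z\in\{0,1\}^n$ has nonempty interior if $z$ is supported, and is thin otherwise.

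\textbf{Proof} The first assertion is a local stability statement of the kind found in \cite{xia,wang}. If $i$ is supported and $x$ is near $z$, then \eqref{incr} shows that $u_i$ moves away from zero by at least a fixed amount. If $z$ is supported, it therefore attracts all nearby interior points. The same observation shows that $|x_i(t)-z_i|$ is summable for each supported agent, on any trajectory tending to any $z\in\{0,1\}^n$.

Now let $z$ be unsupported and let $x(t)\to z$. By reflection, assume that an unsupported agent $i$ has $z_i=1$.

\emph{Zero self-weights.} At large times $u_i>0$ and $\logit s_i<0$. Dividing \eqref{logit} by $b^{t+1}$ and summing gives
\[
\sum_tb^{-t}|\logit s_i(t)|<\infty .
\]
At large times, $|\logit s_i|$ is at least the minimum of $|u_j|$ over the neighbors of $i$. So some neighbor $j$ has $\liminf b^{-t}|u_j(t)|=0$.

This neighbor has $u_j\to-\infty$ and $s_j\ge P_{ji}x_i\ge c$. Thus $|u_j'|\le b|u_j|+C$ at large times, and $b^{-t}(|u_j(t)|+C/(b-1))$ is eventually nonincreasing. It follows that $b^{-t}u_j(t)\to0$. For each $j$, the initial conditions with this property form an unordered set, because \eqref{logit} gives $\gamma_j(t)\ge b^t\gamma_j(0)$.

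\emph{Positive self-weights.} Let $U_0$ and $U_1$ be the sets of unsupported agents with values $0$ and $1$. Write the right side of \eqref{incr} as $A_i(x)-B_i(x)$, where
\begin{align*}
A_i(x)&=\ln\bigl(1+x_i^{b_i-1}s_i/\rho_i\bigr),\\
B_i(x)&=\ln\bigl(1+(1-x_i)^{b_i-1}(1-s_i)/\rho_i\bigr)\ge0 .
\end{align*}
For $i\in U_1$ we have $A_i\sim s_i/\rho_i$. Also $\sum_tA_i(x(t))=\infty$, since $u_i\to\infty$. Hence $i$ has a neighbor $j$ for which $x_j(t)$ is not summable, and necessarily $j\in U_0$. In particular $U_0\ne\emptyset$. The reflected argument shows that on every trajectory tending to $z$,
\begin{equation}\label{nonsum}
\sum_t\sum_{i\in U_1}(1-x_i(t))=\infty .
\end{equation}

Suppose that $x(0)\ll y(0)$ both lie in the basin. If $z_j=0$, then $y_j/x_j\sim e^{\gamma_j}$, and $\gamma_j\ge\gamma_j(0)>0$. So for $i\in U_1$ we eventually have $A_i(y)\ge(1+c)A_i(x)$, while $B_i(y)\le B_i(x)$. Therefore $\gamma_i\to\infty$ on $U_1$. Applying this to $\mathbf 1-y\ll\mathbf 1-x$ gives $\gamma_j\to\infty$ on $U_0$, and so $y_j/x_j\to\infty$ there.

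The other neighbors of $i\in U_1$ are supported and contribute summable terms. For every fixed $K\ge1$, there is thus a summable sequence $\epsilon_t$ such that
\[
A_i(y)-B_i(y)\ge K\bigl(A_i(x)-B_i(x)\bigr)-\epsilon_t .
\]
Summation gives $\logit y_i(t)\ge Ku_i(t)-C$. Theorem 3.1 gives $u_i(t)\ge\alpha\ln t-C$. Taking $K\alpha>1$ makes $1-y_i(t)$ summable for all $i\in U_1$. This contradicts \eqref{nonsum} for $y$, so the basin is unordered. \hfill$\square$

\textbf{Corollary 3.1} Under the assumptions of Theorem 3.3, a set of initial opinions of positive measure leads to two nonempty extreme camps if and only if the graph is neither a star nor a triangle.

\textbf{Proof} A nonconstant supported $z$ has an edge inside each camp. Conversely, given two edges with no common end, assign them the values $0$ and $1$. Then give each remaining agent, in turn, the value of a neighbor already assigned. The result is supported. The connected graphs without two such edges are the stars, including a single edge, and the triangle. \hfill$\square$

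\subsection{The Limits under Weak Bias}
A \emph{consensus} is a multiple of $\mathbf 1$. The center $\frac12\mathbf 1$ is a critical point of $E$ with Hessian $-M$, where
\[
M=\diag(b_id_i)-L .
\]

\textbf{Theorem 3.4} Let all $b_i<1$, with arbitrary self-weights.
\begin{enumerate}
\item Every limit is $\mathbf 0$, $\mathbf 1$, the center, or an interior equilibrium with opinions on both sides of $1/2$.
\item A limit other than a consensus exists if and only if $M$ has at least two positive eigenvalues. For a common bias, this means $\lambda_2(P)>1-b$, where $\lambda_2$ is the second largest eigenvalue.
\item If $M$ has at most one positive eigenvalue, then $x^*\in\{\mathbf 0,\mathbf 1\}$ for $x(0)$ outside a thin set.
\end{enumerate}

\textbf{Proof} 1) Suppose $x_i^*=0$. If $(Px^*)_i>0=\varphi_i(0)$, then $x_i(t)$ eventually increases by Lemma 2.2, which is impossible. So all neighbors of $i$ have limit $0$, and $x^*=\mathbf 0$ by connectivity. The value $1$ is symmetric.

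Otherwise $x^*$ is interior. Put $m=x^*-\frac12\mathbf 1$. By \eqref{equil},
\[
Wm=\diag(d_ir_i)\,m ,
\]
where $r_i=(\varphi_i(x_i^*)-\frac12)/m_i$ if $m_i\ne0$, and $r_i=1-b_i$ otherwise. For $0<a<1$ and $v>0$ we have $a\tanh v<\tanh(av)<\tanh v$. Thus $1-b_i<r_i<1$ whenever $m_i\ne0$. Summing the coordinates gives $\sum_id_i(1-r_i)m_i=0$. So $m$ is zero or has entries of both signs.

2) Suppose that $m\ne0$ as above, and put $Q=W-\diag(d_ir_i)$. By Perron--Frobenius, the largest eigenvalue of $Q$ is simple and has a positive eigenvector $v$. Since $Qm=0$ and $m$ changes sign, this eigenvalue is positive. The matrix $M-Q=\diag(d_i(r_i-1+b_i))$ is positive semidefinite, and $m^T(M-Q)m>0$. Hence $M$ is positive definite on the span of $v$ and $m$.

Conversely, suppose that $M$ is positive definite on a plane. In the parallel plane through the center, take a circle $\Gamma$ about the center so small that $E<E(\frac12\mathbf 1)$ on $\Gamma$. By Lemma 3.1, no trajectory from $\Gamma$ tends to the center.

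If $x(0)\ge\mu\mathbf 1$ with $1/2<\mu<1$, then $x(t)\ge\mu\mathbf 1$ for all $t$, by order preservation and $\varphi_i(\mu)<\mu$. By 1), the limit is $\mathbf 1$. The basin of $\mathbf 1$ therefore consists of the points that eventually enter $(\frac12,1)^n$, and it is open. The same holds for $\mathbf 0$. Reflection exchanges these basins and preserves $\Gamma$. Since $\Gamma$ is connected, the two basins cannot cover it. Any remaining point has a limit by Theorem 3.1, and that limit is not a consensus.

For a common bias, $M$ is congruent to $D^{-1/2}WD^{-1/2}-(1-b)\mathrm{Id}$. This gives the stated form of the criterion.

3) The Jacobian of the update is nonnegative. At the center its row sums are $1+b_i\kappa_i/N_i>1$. If two trajectories with $x(0)\ll y(0)$ both tended to the center, then $\min_i(y_i-x_i)$ would eventually grow geometrically. So the basin of the center is unordered, and 1) and 2) finish the proof. \hfill$\square$

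\section{Exactly Solvable Examples}
The following examples compare the theorems with the known case and test their assumptions. In each one $\rho_i=0$ and the bias $b$ is common.

\subsection{Two Islands}
Suppose that each agent has $h>1$ times as much weight inside its island as outside. The vector equal to $1$ on one island and $-1$ on the other is an eigenvector of $P$ with eigenvalue $(h-1)/(h+1)$. This exceeds $1-b$ exactly when $b>2/(h+1)$. So Theorem 3.4 recovers the threshold of \cite{dgl} whenever this eigenvalue is $\lambda_2(P)$.

\subsection{A Single Edge}
For two agents, \eqref{logit} multiplies $u_1+u_2$ by $b+1$ and $u_1-u_2$ by $b-1$. Every trajectory off the line $x_1+x_2=1$ reaches an extreme consensus. On that line, the opinions tend to the center for $0<b<2$ and are fixed for $b=2$. Thus the exceptional hypersurfaces do occur, and equilibria need not be isolated. For $b=0$ the two opinions are exchanged forever, so Theorem 3.1 needs a positive bias.

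\subsection{A Directed Cycle}
Let agent $k$ listen only to agent $k+1$, with indices modulo $4$. Then \eqref{logit} has the solution
\[
u_k(t)=\operatorname{Re}\bigl((b+\mathrm i)^t\,\mathrm i^k\bigr).
\]
For every $b>0$, the number $b+\mathrm i$ has modulus greater than $1$ and argument in $(0,\pi/2)$. Each opinion therefore has lower limit $0$ and upper limit $1$. Theorem 3.1 does not extend to directed networks.

\section{Conclusion}
Biased assimilation on an undirected network is a nonlinear gradient method for the objective \eqref{energy}. For every common positive bias, all trajectories converge. The potential of an agent changes from convex to concave at $b=1$. Below this value, one eigenvalue decides whether disagreement can last. Above it, almost every trajectory ends with all opinions extreme.

For individual biases, one case is not covered: populations that contain both an agent with $b_i<1$ and an agent with $b_j>1$ and $\rho_j<1/2$. Convergence in that case remains open.

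\end{document}
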